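# The exact order of the multinomial approximation to density estimation

Claude

*Autonomous unpublished manuscript*

Grouping $n$ independent observations into $m$ cells turns a density estimation experiment into a multinomial one. For Hölder densities on $[0,1]^d$ that are bounded away from zero, I determine the Le Cam distance between the two experiments up to constant factors, for all $n$, all $m$, every dimension and every smoothness $\alpha>0$. This is done for the regular grid and for the best partition. The best partition gives the order $\sqrt n\,m^{-\alpha/d}$ when $\alpha\le2$ and $n^{(d+4)/(4\alpha+2d)}m^{-2/d}$ when $\alpha\ge2$, both truncated at one. The regular grid does equally well on the interval and the square, which removes the barrier at $\alpha=3/2$ in earlier bounds. From dimension three on, it can lose more through its edge cells, and the order of this loss is also found.

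**1. Introduction.** The density estimation experiment $\mathcal P$ consists of the joint distributions $P_f^n$ of $n$ independent observations with density $f$ on $[0,1]^d$. Its parameter set here is
$$\mathcal F=\Big\{f:\ \int f=1,\quad f\ge\epsilon,\quad \|f\|_{(\alpha)}\le M\Big\},\qquad 0<\epsilon<1<M.$$
If $j$ is the largest integer strictly below $\alpha$, the Hölder norm $\|f\|_{(\alpha)}$ is the largest supremum norm of a derivative of order at most $j$, plus the largest $(\alpha-j)$-Hölder constant of a derivative of order $j$.

A partition of the cube into measurable cells $\chi_1,\dots,\chi_m$ gives a second experiment $\bar{\mathcal P}$, which records only the cell counts. Write $\bar{\mathbb P}_f$ for their multinomial distribution. The counts are a function of the sample, so the distance of Le Cam (1964, 1986) reduces to
$$\Delta(\mathcal P,\bar{\mathcal P})=\inf_T\sup_{f\in\mathcal F}\|\bar{\mathbb P}_fT-P_f^n\|.$$
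Here $T$ ranges over Markov kernels, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

Carter (2001) bounded this distance by replacing each observation in $\chi_i$ with a draw from a fixed distribution $K_i$. His Theorem 1, applied with triangular kernels on equal subintervals of $[0,1]$, gives
$$\Delta(\mathcal P,\bar{\mathcal P})\le C\sqrt n\,\big(m^{-\alpha}+m^{-3/2}\big),\qquad 1<\alpha\le2. \tag{1.1}$$
This reduction is a step in the Gaussian approximation of Carter (2002), and it motivates the two-dimensional construction of Carter (2006). Mariucci (2015) extended it to known reference measures other than the uniform one; in the uniform case her bound is again (1.1). The term $m^{-3/2}$ comes from the two end cells. Even away from the ends, positivity limits the kernels to second-order accuracy. Higher smoothness has been exploited for Gaussian regression by Rohde (2004) and Reiß (2008), but their linear transformations do not produce samples of points. I know of no earlier bound for the counts that improves with $\alpha$ beyond 2, and of no matching lower bound.

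This paper gives the exact order. On the interval, the right side of (1.1) is replaced by $\sqrt n\,m^{-\alpha}$ for all $\alpha\le2$ and by $n^{5/(4\alpha+2)}m^{-2}$ for $\alpha\ge2$. No transformation and no partition does better. Section 2 states the results in every dimension. Section 3 adapts the transformation to a pilot estimate, using the sample splitting of Nussbaum (1996). Section 4 corrects the edge cells by moving many observations jointly. Section 5 proves the lower bounds, following Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018) in comparing Bayes risks. The latter paper finds exact rates for a different pair of experiments, density estimation and white noise on the interval. Section 6 works out how many cells are needed.

Throughout, $c$ and $C$ are positive constants that depend only on $d,\alpha,\epsilon,M$, and $a\asymp b$ means $cb\le a\le Cb$.

**2. The distance to the multinomial experiment.** Put
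$$h=m^{-1/d},\qquad s=n^{-1/(2\alpha+d)},\qquad\beta=\min(\alpha,2).$$
Two quantities govern the distance. The first is
$$r_{n,m}=s^{-d/2}(h/s)^\beta=\begin{cases}\sqrt n\,m^{-\alpha/d},&\alpha\le2,\\[2pt] n^{(d+4)/(4\alpha+2d)}\,m^{-2/d},&\alpha\ge2.\end{cases}$$
The second, which accounts for the edges, is
$$e_{n,m}=\min\{nh,\sqrt{nh}\}\;h\;n^{-(\alpha-1)_+/d}.$$

A *grid* is the $d$-fold product of a partition of $[0,1]$ into $1/h$ intervals. Two kinds will be used.

CONDITION A (regular grid). *Every interval has length $h$.*

CONDITION B (graded grid). *Every interval has length at most $2h$, adjacent lengths differ by at most $5h^2$, and the two end intervals have length at most $5h^2$.*

The knots $\sin^2(\pi ih/2)$, $0\le i\le1/h$, satisfy Condition B.

THEOREM 1. *Under Condition A, for every $\alpha>0$, $d\ge1$ and $n\geq 1$,*
$$\Delta(\mathcal P,\bar{\mathcal P})\asymp\min\{1,\ r_{n,m}+e_{n,m}\}.$$

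THEOREM 2. *Every partition into at most $m$ measurable cells has $\Delta(\mathcal P,\bar{\mathcal P})\ge c\min\{1,r_{n,m}\}$. Under Condition B, $\Delta(\mathcal P,\bar{\mathcal P})\le Cr_{n,m}$. Hence, for all $n,m\ge1$, the infimum over partitions into at most $m$ cells satisfies*
$$\inf\Delta(\mathcal P,\bar{\mathcal P})\asymp\min\{1,r_{n,m}\}.$$

The last assertion follows from the first two by using $\lfloor m^{1/d}\rfloor^d$ cells.

The proofs use two standard facts. First, if $p$ and $q$ are densities and $p\ge c$, the Hellinger bound gives
$$\|P_p^n-P_q^n\|\le\sqrt n\,\|\sqrt p-\sqrt q\|_2\le C\sqrt n\,\|p-q\|_2. \tag{2.1}$$
Second, for any prior and any gain function with values in $[0,1]$, the optimal expected gains in $\mathcal P$ and $\bar{\mathcal P}$ differ by at most $\Delta(\mathcal P,\bar{\mathcal P})$. This follows by composing a decision rule with $T$.

**3. A transformation adapted to a pilot density.** In this section the grid satisfies Condition A or B. A random ordering turns the counts into $n$ independent cell labels, so the transformation may start from these labels.

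3.1. *Reductions.* If $\alpha\le1$, draw a uniform point in the cell named by each label. The new points are independent, with a density within $Ch^\alpha$ of $f$, and (2.1) proves both upper bounds. For the rest of Sections 3 and 4, let $\alpha>1$.

We have $r_{n,m}\ge(h/s)^\beta\ge h^2$. We may therefore assume that $h\le s$ and that $h$ is below a small constant. Then
$$r_{n,m}=\sqrt n\,h^2B,\qquad B=\max\{h^{\alpha-2},s^{\alpha-2}\}.$$

Let $\mathcal F^\circ$ be the set of $C^\infty$ densities with
$$f\ge\epsilon/2,\qquad\|f\|_{(\alpha)}\le C_0,\qquad\|\nabla^2f\|_\infty\le C_0h^{\beta-2}.$$
For a suitable constant $C_0$, every $f\in\mathcal F$ is uniformly within $Ch^\alpha$ of a member of $\mathcal F^\circ$. To see this, extend $f$ to $\mathbb R^d$ with comparable Hölder norm (Stein, 1970, Chapter VI). Convolve it at bandwidth $h$ with a smooth compactly supported kernel of integral one whose moments of positive order below $\alpha$ vanish, and renormalize. By (2.1) this replacement costs at most $C\sqrt n\,h^\alpha\le Cr_{n,m}$ in either experiment. It is thus enough to treat $f\in\mathcal F^\circ$.

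3.2. *The pilot.* Write $\|u\|_*=\|u\|_2+s^{1/2}\|u\|_\infty$. For $f,g\in\mathcal F^\circ$ put
$$\rho=f/g,\qquad\zeta=1+B^{-1}\big(\|\nabla^2\rho\|_*+s^{-1}\|\nabla\rho\|_*\big).$$
In particular,
$$\|\nabla^2\rho\|_2\le\zeta B,\qquad\|\nabla^2\rho\|_\infty\le\zeta s^{-1/2}B,\qquad\|\nabla\rho\|_\infty\le\zeta s^{1/2}B. \tag{3.1}$$

LEMMA 1. *From at least $n/2$ independent labels one can compute $g\in\mathcal F^\circ$ such that $\mathbb E_f\zeta\le C$ for all $f\in\mathcal F^\circ$.*

PROOF OF LEMMA 1. Merge consecutive grid intervals into intervals with lengths in $[s,4s]$. Let $\Pi$ average a function over each of the resulting boxes, and let $\hat f$ be the histogram on these boxes. There are at most $n$ boxes, and $(ns^d)^{-1}=s^{2\alpha}$. A variance calculation and Bernstein's inequality give
$$\mathbb E\|\hat f-\Pi f\|_2\le Cs^\alpha,\qquad\mathbb E\|\hat f-\Pi f\|_\infty\le Cs^\alpha\log(2n).$$
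Choose $g\in\mathcal F^\circ$ to minimize $\|\Pi g-\hat f\|_*$ to within $s^\alpha$. Only finitely many histograms are possible, so the choice is measurable. Since $s^{1/2}\log(2n)\le C$, the difference $u=f-g$ has $\mathbb E\|\Pi u\|_*\le Cs^\alpha$.

For integers $1\le j<\alpha$ and all $\lambda>0$,
$$\|\nabla^ju\|_*\le C\big(\lambda^{-j}\|u\|_*+\lambda^{\alpha-j}\big). \tag{3.2}$$
This is immediate for $\lambda\ge1$. For $\lambda<1$, tile the unit cube by cubes of side comparable to $\lambda$, replace $u$ on each by a Taylor polynomial, and use the equivalence of norms on polynomials of bounded degree.

Poincaré's inequality and (3.2), with $\lambda$ a large multiple of $s$, yield
$$\|u-\Pi u\|_*\le Cs\|\nabla u\|_*\le\tfrac12\|u\|_*+Cs^\alpha.$$
Arias-Castro, Pelletier and Saligrama (2018) prove a similar inequality. It follows that $\mathbb E\|u\|_*\le Cs^\alpha$, and then (3.2) gives $\mathbb E\|\nabla^ju\|_*\le Cs^{\alpha-j}$.

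Because $\rho=1+u/g$, we obtain $\mathbb E\|\nabla\rho\|_*\le Cs^{\alpha-1}\le CsB$. If $\alpha>2$, we also obtain $\mathbb E\|\nabla^2\rho\|_*\le Cs^{\alpha-2}=CB$. If $\alpha\le2$, the definition of $\mathcal F^\circ$ gives $\|\nabla^2\rho\|_\infty\le Ch^{\alpha-2}=CB$. $\square$

Suppose that for each fixed $g$ we have a transformation $T_g$ with
$$\|\bar{\mathbb P}_fT_g-P_f^n\|\le C\zeta\,r_{n,m}+Ce_{n,m}\qquad(f\in\mathcal F^\circ). \tag{3.3}$$
Split the labels into groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Compute a pilot from the first group and use it to reconstruct the second. By Lemma 1 and (3.3), the result is within $C(r_{n,m}+e_{n,m})$ of the joint distribution of the first group's labels and the second group's true observations. Now compute a pilot from the labels of the reconstructed second group, and use it to reconstruct the first. Kernels contract total variation, so the two errors add.

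Halving $n$ preserves $h\le s$ and changes the rates only by constant factors. For $n=1$, the choice $g=1$ already has $\zeta\le C$. Thus (3.3) under Condition A implies the upper bound in Theorem 1. Likewise, (3.3) without its last term under Condition B implies the upper bound in Theorem 2.

3.3. *Resampling and reflection.* Define a random move on $[0,1]$ as follows. Let $t$ be an interior knot, and let $l_t$ be the length of the shorter interval adjacent to it. A point $y$ with $|y-t|<l_t/2$ moves to $2t-y$ with probability $1/2-|y-t|/l_t$. In all other cases the point stays where it is. This move is reversible for Lebesgue measure.

Let $y+b(y)$ be the expected midpoint of the interval occupied after the move. Suppose $y$ lies in an interval of length $l$, at distance $v\le l/2$ from a knot shared with an interval of length $l'$. Then
$$|b(y)|=\Big|\frac{l+l'}2\Big(\frac12-\frac v{\min(l,l')}\Big)_+-\Big(\frac l2-v\Big)\Big|\le|l-l'|.$$
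Points in the outer halves of the end intervals do not move. Consequently $|b|\le5h^2$ under Condition B, while under Condition A
$$b(y)=(h/2-y)_+-\big(h/2-(1-y)\big)_+. \tag{3.4}$$

Given a label, draw a point $x$ from $g$ conditioned on that cell. Propose $\tilde x$ by applying the move independently to each coordinate. Accept the proposal with probability $\min\{1,g(\tilde x)/g(x)\}$, as in Metropolis et al. (1953). Doing this for every label produces $n$ independent points with a common density $f_1$.

LEMMA 2.
$$\Big\|f_1-f-g\sum_{\nu=1}^db(x_\nu)\,\partial_\nu\rho\Big\|_2\le C\zeta h^2B.$$

The error involves the derivatives of $f/g$ in place of those of $f$. Hjort and Glad (1995) use the same effect to reduce bias in kernel estimation.

PROOF OF LEMMA 2. Resampling within cells and the Metropolis step are both reversible for $g$. Hence
$$f_1(x)=g(x)\,\mathbb E[\rho(Y)\mid X=x],$$
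where $X$ has density $g$, and $Y$ is obtained from $X$ by a Metropolis step followed by resampling. The point $Y$ also has density $g$, and $|Y-X|\le Ch$.

Since $\log g$ has a bounded gradient, the rejection probability is at most $Ch$, and the mean of $g$ conditioned on a cell is within $Ch^2$ of the center of that cell. Therefore
$$\mathbb E[Y_\nu-x_\nu\mid X=x]=b(x_\nu)+O(h^2).$$

It remains to bound the Taylor remainder. Cover the unit cube by subcubes $U$ of side $Ch$, with bounded overlap, so that $X$ and $Y$ always lie in a common subcube. On each $U$, two applications of Poincaré's inequality give a function $\tilde\rho$, differing from $\rho$ by an affine function, such that
$$\|\tilde\rho\|_{L^2(U)}+h\|\nabla\tilde\rho\|_{L^2(U)}\le Ch^2\|\nabla^2\rho\|_{L^2(U)}.$$
Affine functions do not change the remainder, and $X$ and $Y$ have bounded densities. Summing over $U$ gives
$$\mathbb E\big|\rho(Y)-\rho(X)-\nabla\rho(X)\cdot(Y-X)\big|^2\le Ch^4\|\nabla^2\rho\|_2^2.$$
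Jensen's inequality and (3.1) finish the proof. $\square$

Under Condition B, Lemma 2 gives $\|f_1-f\|_2\le C\zeta h^2B$. With (2.1) and the splitting argument, this proves the upper bound in Theorem 2.

**4. Correcting the edges with a flow.** Assume Condition A. The function (3.4) has $L^2$ norm of order $h^{3/2}$, which explains the second term in (1.1). We correct it by applying a map to the whole sample.

4.1. *The shape of the error.* For a face $F$ of the cube, use coordinates $x=(y,z)$, where $y$ is the distance to $F$ and $z\in[0,1]^{d-1}$. When $d=1$ there is no $z$. A prime denotes differentiation in $y$.

By mollification, choose a smooth $b_0\ge0$ that vanishes on $[h,1]$ and satisfies $|b_0'|\le1$ and $|b_0-(h/2-y)_+|\le h^2$. Its integral $\mu$ is at most $h^2$. Fix a smooth probability density $\kappa$ with compact support in $(0,1)$, write $\kappa_w(y)=\kappa(y/w)/w$, and define
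$$A(y)=\int_0^y(b_0-\mu\kappa_s).$$
This function vanishes at $0$ and on $[s,1]$. It satisfies
$$|A|\le h^2,\qquad(y+h)|A'|\le Ch^2,\qquad|A''|\le C\mathbf 1_{\{y<h\}}+Ch^2/s^2. \tag{4.1}$$

Put $a_F(z)=(g\rho')(0,z)$ and $E_F(x)=A'(y)a_F(z)$. By (3.1) and the definition of $\mathcal F^\circ$,
$$|g\rho'|\le C\min\{1,\zeta s^{1/2}B\},\qquad|\nabla(g\rho')|\le C\min\{h^{-1},\zeta s^{-1/2}B\}. \tag{4.2}$$

The face $F$ contributes $(h/2-y)_+\,g\rho'$ to the sum in Lemma 2. Replacing $g\rho'$ by $a_F$ changes this by at most $Ch^{5/2}\zeta s^{-1/2}B$ in $L^2$. Replacing $(h/2-y)_+$ by $A'$ then changes it by at most $Ch^2s^{-1/2}\cdot\zeta s^{1/2}B$. Since $h\le s$,
$$\Big\|f_1-f-\sum_FE_F\Big\|_2\le C\zeta h^2B. \tag{4.3}$$

Consider any $p=f+\sum_Ft_FE_F$ with all $t_F\in[0,1]$. Each $E_F$ integrates to zero and is bounded by $Ch$, so $p$ is a density and $p\ge\epsilon/4$. Fix one face, and in its coordinates set
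$$\varphi=\big(\log(p/g)\big)',\qquad\psi=(\log\rho)'.$$
Then $\|\psi\|_{(\alpha-1)}\le C$, and $|\varphi-\psi|\le C(|p-f|+|(p-f)'|)$. The fixed face and its opposite contribute terms of the form $\pm A''a_F$ to $(p-f)'$. Each other face contributes $A'$ times a derivative of $a_F$. Thus (4.1) and (4.2) give $|p'|\le C$ and
$$\|\varphi\|_\infty+\|\psi\|_\infty\le C\zeta s^{1/2}B. \tag{4.4}$$
They also give
$$|\varphi-\psi|\le C\zeta B\,(h^2s^{-3/2}+hs^{-1/2})\le C\zeta h^{1/2}B\qquad\text{for }h\le y\le\tfrac12. \tag{4.5}$$

By (4.3) and (2.1), we may regard the sample as drawn from $f+\sum_FE_F$, at a cost of $C\zeta r_{n,m}$. We will remove the $2d$ terms $E_F$ one at a time.

4.2. *A vector field on the sample space.* Write the observations as $X_i=(y_i,z_i)$. Only the $y_i$ will move. From here on $\partial_i=\partial/\partial y_i$, and divergences are taken in $(y_1,\dots,y_n)$. Bold $\mathbf p$ and $\mathbf g$ denote the $n$-fold product densities.

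Call $V=(V_1,\dots,V_n)$ *admissible* if it is measurable, smooth in the $y_i$, and has $V_i=0$ whenever $y_i\in\{0,1\}$. Its flow $\Phi_t$ maps the sample space onto itself. For a smooth path of densities $p_t$,
$$\big\|P^n_{p_0}\circ\Phi_1^{-1}-P^n_{p_1}\big\|\le\int_0^1\big\|\partial_t\mathbf p_t+\operatorname{div}(\mathbf p_tV)\big\|_1\,dt. \tag{4.6}$$
Indeed, if $J_t$ is the Jacobian of $\Phi_t$, the time derivative of $(\mathbf p_t\circ\Phi_t)J_t$ is $\big[(\partial_t\mathbf p_t+\operatorname{div}(\mathbf p_tV))\circ\Phi_t\big]J_t$.

The next lemma gives a field that acts as though it knew the slope $\psi(0,z)$. Its constants may also depend on $L$, which is a constant in the application.

LEMMA 3. *Let $L\geq 1$, $g\in\mathcal F^\circ$ and $n^{-1/d}\le\ell\le1$. Let $A$ be any smooth function that vanishes at $0$ and on $[\ell,1]$. There is an admissible $V$, not depending on $p$ or $\psi$, with the following property.*

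*Let $p$ be a smooth density with $L^{-1}\le p\le L$ and $|p'|\le L$, and put $\varphi=(\log(p/g))'$. Suppose that $\|\psi\|_{(\alpha-1)}\le L$ and that $|\varphi-\psi|\le\eta$ on $W=\{\ell<y<1/2\}$. Then, under $P_p^n$,*
$$\mathbb E\Big|\frac{\operatorname{div}(\mathbf pV)}{\mathbf p}-\sum_i\frac{(Ap)'}p(X_i)\,\psi(0,z_i)\Big|\le C\tau(A)\,(\eta+\ell^{\alpha-1})+C\sqrt n\,\frac{\|A\|_2\|\varphi\|_\infty}{\ell},$$
*where $\tau(A)=\min\{n\|A'\|_1,\sqrt n\|A'\|_2\}$.*

PROOF OF LEMMA 3.

*Extrapolation weights.* We first construct weights that extrapolate from the observations in $W$ to the face. They are moving least squares weights (Lancaster and Salkauskas, 1981), with a smooth switch to a larger window when the design is poor.

Consider the disjoint cubes $R=(\lambda,2\lambda)\times S$, where $\lambda=\lambda_R\in[\ell,1/4]$ is a power of 2 and $S$ belongs to the dyadic partition of $[0,1]^{d-1}$ into cubes of side $\lambda$. The *chain* of $z$ consists of the cubes $R$ with $z\in S$, one of each size. It is empty if $\ell>1/4$.

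Let $\xi_R$ be the translation and dilation that takes $R$ to $(1,2)\times[0,1]^{d-1}$, up to boundaries. Let $\omega\ge0$ be a nonzero smooth function with compact support in the interior of this reference cube. Let $\mathbf m$ be the vector of monomials of degree less than $\alpha-1$, which includes the constant. Define
$$\Gamma_R=\frac1{n\lambda^d}\sum_j(\omega\,\mathbf m\mathbf m^{\mathsf T})(\xi_RX_j).$$
The eigenvalues of $\mathbb E\Gamma_R$ lie in a fixed interval $[c_1,C_1]$ with $c_1>0$. Take a smooth function $\gamma$ with values in $[0,1]$ and compact support in the positive definite matrices, equal to one when all eigenvalues lie in $[c_1/2,2C_1]$. Put $\gamma_R=\gamma(\Gamma_R)$. Bernstein's inequality gives
$$\mathbb P(\gamma_R\ne1)\le C\exp(-cn\lambda^d). \tag{4.7}$$

The function $\Xi(\Gamma)=\gamma(\Gamma)\Gamma^{-1}$, extended by zero, is smooth. Set
$$\mathbf u_{Rj}=\frac1{n\lambda^d}\,\Xi(\Gamma_R)\,(\omega\mathbf m)(\xi_RX_j).$$
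Since $(n\lambda^d)^{-1}\sum_j\omega(\xi_RX_j)$ is an entry of $\Gamma_R$, it is bounded whenever $\Gamma_R$ lies in the support of $\gamma$. Hence
$$\sum_j|\mathbf u_{Rj}|\le C\gamma_R,\qquad\sum_j\mathbf u_{Rj}\,\mathbf m(\xi_RX_j)^{\mathsf T}=\gamma_RI. \tag{4.8}$$

For $R$ in the chain of $z$, let $\pi_R(z)$ be the product of $1-\gamma_{R'}$ over the smaller cubes $R'$ of that chain. Let $\pi_\infty(z)$ be the product over the whole chain. With sums taken over the chain, $\sum_R\pi_R\gamma_R+\pi_\infty=1$. Define
$$v_j(z)=\sum_R\pi_R(z)\,\mathbf m(\xi_R(0,z))^{\mathsf T}\mathbf u_{Rj},\qquad\hat\varphi(z)=\sum_jv_j(z)\varphi(X_j).$$
Applying (4.8) to the Taylor polynomial of $\psi$ at $(0,z)$ gives
$$|\hat\varphi(z)-\psi(0,z)|\le C\Big(\eta+\sum_R\pi_R\lambda_R^{\alpha-1}+\pi_\infty\Big).$$
Now $\mathbb E\pi_R^2\le C\exp(-c\lambda_R/\ell)$. This is trivial for the smallest cube. For the others it follows from (4.7) for the preceding cube and $n\ell^d\ge1$. Similarly $\mathbb E\pi_\infty^2\le C\exp(-c/\ell)$, which also holds for an empty chain. Therefore
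$$\big(\mathbb E|\hat\varphi(z)-\psi(0,z)|^2\big)^{1/2}\le C(\eta+\ell^{\alpha-1}). \tag{4.9}$$

*The field.* Put
$$H_{ij}=A(y_i)v_j(z_i),\qquad V_j=\frac1{\mathbf g}\sum_i\partial_i\big[\mathbf g\,(H_{ij}-H_{ji})\big].$$
Antisymmetry gives $\operatorname{div}(\mathbf gV)=0$. This is the usual way to construct a measure-preserving field; see Barp et al. (2021). The weight $v_j$ vanishes unless $X_j\in W$, and $A(0)=A(1)=0$. So $H_{ii}=0$, both $H_{ij}$ and $H_{ji}$ vanish when $y_j\in\{0,1\}$, and $V$ is admissible.

Let $D_i=\partial_i+(\log p)'(X_i)$. Using $\sum_{i,j}\varphi(X_i)\varphi(X_j)(H_{ij}-H_{ji})=0$, we find
$$\frac{\operatorname{div}(\mathbf pV)}{\mathbf p}=\sum_jV_j\varphi(X_j)=\sum_{i,j}\varphi(X_j)D_iH_{ij}-\sum_{i,j}\varphi(X_i)D_jH_{ij}.$$
The weights do not change as $y_i$ varies in $[0,\ell]$. The quantity inside the absolute value in the lemma is therefore $S_1-S_2$, where
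$$S_1=\sum_i\frac{(Ap)'}p(X_i)\big[\hat\varphi(z_i)-\psi(0,z_i)\big],\qquad S_2=\sum_iA(y_i)\varphi(X_i)\Lambda(z_i),$$
and $\Lambda(z)=\sum_jD_jv_j(z)$.

*The first sum.* Condition on the indices and positions of the observations in $W$. This fixes the functions $\hat\varphi$ and $\Lambda$. The remaining observations are independent, with density proportional to $p$ outside $W$, and $P_p(W^c)\ge c$. Only they contribute to $S_1$ and $S_2$.

The terms of $S_1$ are conditionally centered, because $\int_0^\ell(Ap)'\,dy=0$ for each $z$. Also $|(Ap)'|\le C(|A'|+\|A'\|_1)$. Bounding $S_1$ once by the triangle inequality and once by its variance, and using (4.9), gives
$$\mathbb E|S_1|\le C\tau(A)(\eta+\ell^{\alpha-1}).$$

*The second sum.* Let $a(z)=\int A\varphi p\,dy$. Separating the conditional variance from the conditional mean,
$$\mathbb ES_2^2\le Cn\|A\|_2^2\|\varphi\|_\infty^2\sup_z\mathbb E\Lambda(z)^2+Cn^2\,\mathbb E\Big(\int a\Lambda\,dz\Big)^2. \tag{4.10}$$
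The factor $\pi_R$ does not involve observations in $R$, so
$$\Lambda(z)=\sum_R\pi_R(z)\,\mathbf m(\xi_R(0,z))^{\mathsf T}\boldsymbol\Lambda_R,\qquad\boldsymbol\Lambda_R=\sum_jD_j\mathbf u_{Rj}.$$

The product rule splits $\boldsymbol\Lambda_R$ into two parts. The first is the bounded matrix $\Xi(\Gamma_R)$ times
$$\frac1{n\lambda^d}\sum_jD_j\big[(\omega\mathbf m)(\xi_RX_j)\big].$$
These summands are independent and centered, bounded by $C/\lambda$, and zero outside $R$. In the second part the derivative falls on $\Xi(\Gamma_R)$. That part is bounded by $C/(n\lambda^{d+1})$, by the observation preceding (4.8). Since $n\lambda^d\ge1$,
$$\mathbb E|\boldsymbol\Lambda_R|^2\le\frac C{n\lambda^{d+2}}.$$
Summing along a chain gives $\mathbb E\Lambda(z)^2\le C\ell^{-2}$.

Integration by parts shows that $\boldsymbol\Lambda_R$ has mean zero given the indices and positions of the observations outside $R$. These observations determine $\pi_R$, as well as the contribution to $\int a\Lambda\,dz$ of every other cube no larger than $R$. The contributions of distinct cubes are thus orthogonal. There are $\lambda^{1-d}$ cubes of side $\lambda$, so
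$$\mathbb E\Big(\int a\Lambda\,dz\Big)^2\le C\|a\|_\infty^2\sum_\lambda\frac{\lambda^{1-d}\lambda^{2(d-1)}}{n\lambda^{d+2}}\le\frac{C\|a\|_\infty^2}{n\ell^3}.$$
Finally $\|a\|_\infty^2\le C\ell\|A\|_2^2\|\varphi\|_\infty^2$. Both terms of (4.10) are therefore at most $Cn\|A\|_2^2\|\varphi\|_\infty^2\ell^{-2}$. $\square$

4.3. *Summing over scales.* Return to the function $A$ of Section 4.1. Let $h_*=\max\{h,1/n\}$ and $w_q=2^{-q}s$. Let $Q\geq0$ be the largest integer with $w_Q\ge h_*$, so that $w_Q<2h_*$ and $Q\le\log_2n$. Write $A=\sum_{q=0}^QA_q$, where $A_q(0)=0$ and
$$A_q'=\mu(\kappa_{w_{q+1}}-\kappa_{w_q})\quad(q<Q),\qquad A_Q'=b_0-\mu\kappa_{w_Q}.$$
Each $A_q$ vanishes on $[w_q,1]$, and
$$\|A_q\|_2\le h^2w_q^{1/2},\qquad\tau(A_q)\le C\sqrt n\,h^2w_q^{-1/2}.$$
For $q=Q$, the second bound holds because $\min\{nh^2,\sqrt n\,h^{3/2}\}=\sqrt n\,h^2h_*^{-1/2}$.

Apply Lemma 3 to $A_q$ with
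$$\ell_q=\max\big\{n^{-1/d},\ (w_qs)^{1/2}s^{-\delta}\big\},\qquad\delta=\frac1{2\alpha},$$
noting that $w_q\le\ell_q\le1$. Let $V$ be the sum of the resulting fields. It depends on $g$ but not on $f$. By (4.4), (4.5) and the identity $1/2-\delta(\alpha-1)=\delta$, the errors in Lemma 3 add up to at most
$$C\sqrt n\,h^2\sum_{q=0}^Q\Big[w_q^{-1/2}\zeta h^{1/2}B+w_q^{-1/2}n^{-(\alpha-1)/d}+(w_qs)^{(\alpha-2)/2}s^\delta+\zeta Bs^\delta\Big].$$
The first two terms form geometric series, and they contribute at most $C\zeta r_{n,m}$ and $Ce_{n,m}$ respectively. Since $h\le(w_qs)^{1/2}\le s$, we have $(w_qs)^{(\alpha-2)/2}\le B$. Since also $(Q+1)s^\delta\le C$, the last two terms contribute at most $C\zeta r_{n,m}$.

Now let $p_t$ be the path along which the coefficient of $E_F$ is $1-t$ and the other coefficients stay fixed. Then $\partial_tp_t=-A'(y)f(0,z)\psi(0,z)$, and so
$$\frac{\partial_t\mathbf p_t}{\mathbf p_t}+\sum_i\frac{(Ap_t)'}{p_t}(X_i)\,\psi(0,z_i)=\sum_i\frac{\big(A\,[p_t-f(0,\cdot)]\big)'}{p_t}(X_i)\,\psi(0,z_i).$$
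The terms on the right are independent and centered under $P_{p_t}^n$. By (4.1), (4.4) and $|p_t-f(0,z)|\le C(y+h)$, each is bounded by $C\zeta h^2B$. Their sum has expected absolute value at most $C\zeta r_{n,m}$.

The integrand in (4.6) is therefore at most $C\zeta r_{n,m}+Ce_{n,m}$, and the flow of $V$ removes $E_F$ with this error. Treating the $2d$ faces in turn proves (3.3), and with it the upper bound in Theorem 1. $\square$

**5. Lower bounds from decision problems.** Abbreviate $\Delta(\mathcal P,\bar{\mathcal P})$ to $\Delta$. The restrictions of Section 3.1 no longer apply, and in Sections 5.1 and 5.2 the partition is arbitrary. Each construction perturbs the uniform density by disjoint smooth bumps, of some width $\ell$ and of height of order $a\ell^\alpha$. The perturbation has Hölder norm at most $Ca$. For a sufficiently small constant $a$, the perturbed densities belong to $\mathcal F$ and lie between $1/2$ and $3/2$.

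5.1. *Two densities with the same cell probabilities.* For every $\alpha>0$ we show that
$$\Delta\ge c\min\{1,\sqrt n\,h^\alpha\}. \tag{5.1}$$

Let $K=\lceil(2m)^{1/d}\rceil$, and divide the cube into $N=K^d$ equal blocks with lower corners $x_k$. Put $u_k(x)=aK^{-\alpha}\phi(K(x-x_k))$, where $\phi\ne0$ is smooth, has integral zero, and has compact support in the open unit cube. Consider the polytope of $\sigma\in[-1,1]^N$ for which $u=\sum_k\sigma_ku_k$ integrates to zero over every cell. An extreme point has at least $N-m\ge N/2$ coordinates equal to $\pm1$. For such a point, $\|u\|_2\asymp\|u\|_\infty\asymp h^\alpha$.

Shrink $u$ if necessary so that $v=n\|u\|_2^2\le1$ and $v\asymp\min\{1,nh^{2\alpha}\}$. Let $L=\prod_j(1+u(X_j))$ and $S=\sum_ju(X_j)$. Under the uniform density,
$$\mathbb E(L-1)S=v,\qquad\mathbb E(L-1)^2\le2v,\qquad\mathbb ES^4\le Cv^2.$$
Hölder's inequality gives
$$v\le(\mathbb E|L-1|)^{1/2}\,(\mathbb E(L-1)^2)^{1/4}\,(\mathbb ES^4)^{1/4},$$
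so $\|P^n_{1+u}-P^n_1\|\ge c\sqrt v$. The two densities give the same multinomial distribution, and the triangle inequality proves (5.1).

5.2. *Many simultaneous tests.* We next show that
$$\Delta\ge c\min\{1,s^{-d/2}(h/s)^2\}. \tag{5.2}$$
As in Ray and Schmidt-Hieber (2018), the argument uses a discrete set of parameters with a nonuniform prior. A cell may now meet many blocks, and an auxiliary mark will restore independence between them.

Let $K=\lfloor1/s\rfloor$, and divide the cube into $N=K^d\le n$ equal blocks $U_k$ with lower corners $x_k$. Choose smooth functions $\phi_1,\dots,\phi_d$ with integral zero and compact support in the open unit cube, such that $\phi_\nu(x)=x_\nu-1/2$ on $[1/4,3/4]^d$. Fix a direction $\nu$ and a set $J$ of blocks, both to be chosen later. Put
$$u_k(x)=aK^{-\alpha}\phi_\nu(K(x-x_k)),\qquad f_\theta=1+\sum_{k\in J}\theta_ku_k,\qquad\theta\in\{0,1\}^J.$$
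Take $a$ small enough that $n\|u_k\|_2^2\le1/160$. The subscript $0$ below refers to $\theta=0$.

*Marks.* Write $a_i=|\chi_i|$ and $a_{ik}=|\chi_i\cap U_k|$ for the volumes, and put $a_{iJ}=\sum_{k\in J}a_{ik}$. Give an observation $X$ with cell label $I=i$ a mark $Z$ as follows. If $X\in U_k$ with $k\in J$, set $Z=k$. Otherwise choose $Z=k\in J$ with probability $a_{ik}/a_{iJ}$, or set $Z=0$ if $a_{iJ}=0$. The marks add no information to the full sample, and they can only increase the gain from the labels. It suffices to compare the marked experiments.

The distribution of $Z$ does not depend on $\theta$, and $\lambda_k=\mathbb P(Z=k)\ge1/N$ for $k\in J$. Given $Z=k$, the likelihood ratio is $1+\theta_ku_k(X)$ for the full observation and $1+\theta_k\bar u_k$ for the label, where $\bar u_k=\mathbb E_0[u_k(X)\mid I,Z]$. Since $\mathbb P_0(I=i,Z=k)=a_{ik}a_i/a_{iJ}$ when $a_{ik}>0$,
$$\varepsilon_k:=n\,\mathbb E_0(u_k-\bar u_k)^2=n\sum_{i:\,a_{ik}>0}\Big[\int_{\chi_i}u_k^2-\frac{a_{iJ}}{a_ia_{ik}}\Big(\int_{\chi_i}u_k\Big)^2\Big].$$

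*Choosing $J$ and $\nu$.* Include each block in $J$ independently with probability $1/2$, and choose $\nu$ uniformly. Say that $\chi_i$ belongs to block $k$ if $a_{ik}>a_i/2$. If $m_k$ cells belong to block $k$, then $\sum_km_k\le m$.

For a cell belonging to $k$, the bracket above is at least $\min_t\int_{\chi_i\cap U_k}(u_k-t)^2$. For any other cell,
$$\mathbb E[a_{iJ}/a_i\mid k\in J]=\tfrac12(1+a_{ik}/a_i)\le\tfrac34,$$
so by Cauchy–Schwarz the bracket averages to at least $\frac14\int_{\chi_i}u_k^2$. Averaging also over $\nu$,
$$\mathbb E[\varepsilon_k\mid k\in J]\ge cnK^{-2\alpha-d}\int\operatorname{dist}\big((\phi_1,\dots,\phi_d)(x),Y_k\big)^2dx,$$
where $Y_k\subset\mathbb R^d$ consists of the origin and one point for each cell belonging to $k$.

Balls of radius $c(m_k+1)^{-1/d}$ around these points cover at most half of $[-1/4,1/4]^d$. This is the volume argument of quantization theory (Graf and Luschgy, 2000), and it bounds the right side below by $c(m_k+1)^{-2/d}$. By Jensen's inequality, some choice of $J$ and $\nu$ has
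$$\sum_{k\in J}\varepsilon_k\ge cN(1+m/N)^{-2/d}. \tag{5.3}$$
Fix this choice.

*One test.* Draw independent uniform variables $t_k\in[0,1]$ and reveal them in both experiments. Given these, let the $\theta_k$ be independent Bernoulli$(t_k)$ variables. Suppose that $j$ observations have mark $k$, and that their likelihood ratio is $L$. The Bayes guess of $\theta_k$ is then correct with probability
$$p_k(j)=\mathbb E_0\int_0^1\max\{tL,1-t\}\,dt=\frac12+\frac12\,\mathbb E_0\frac1{1+L}.$$
Define $\bar p_k(j)$ in the same way for the labels. By Jensen's inequality, both functions are nondecreasing in $j$, and $p_k\ge\bar p_k$.

Let $n_k$ be the number of marks equal to $k$. Because $n\lambda_k\ge1$, the Paley–Zygmund and Markov inequalities show that
$$G_k=\{n\lambda_k/2\le n_k\le16n\lambda_k\}$$
has probability at least $1/8-1/16=1/16$.

For $j$ in this range, replace the factors $1+u_k$ of $L$ by $1+\bar u_k$, one at a time. At each step the product $R$ of the other factors is independent of the factor being replaced. It has mean one and variance at most $e^{1/10}-1<1/8$, so it lies in $[1/2,3/2]$ with probability at least $1/2$. With all expectations conditional on the marks, the step decreases $\mathbb E_0(1+L)^{-1}$ by
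$$\mathbb E_0\frac{R^2(u_k-\bar u_k)^2}{[1+R(1+u_k)]\,[1+R(1+\bar u_k)]^2}\ge\frac{c\,\varepsilon_k}{n\lambda_k}.$$
Consequently
$$p_k(n_k)-\bar p_k(n_k)\ge c\,\varepsilon_k\qquad\text{on }G_k. \tag{5.4}$$

*Combining the tests.* Award a gain of one for guessing at least $\tau$ of the $\theta_k$ correctly. In either marked experiment the posterior is a product, so the separate Bayes guesses are optimal for every $\tau$. If $S$ and $\bar S$ are the numbers of correct guesses, then
$$\Delta\ge\mathbb P(S\ge\tau)-\mathbb P(\bar S\ge\tau).$$

Represent $S=\sum_k\xi_k$ and $\bar S=\sum_k\bar\xi_k$, where, given the marks, all the summands are independent Bernoulli variables with means $p_k(n_k)$ and $\bar p_k(n_k)$. Nondecreasing functions of two different multinomial counts have nonpositive covariance, because the conditional distribution of one count is stochastically decreasing in the other. Hence $S$, $\bar S$ and each
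$$S_k=\sum_{k'<k}\xi_{k'}+\sum_{k'>k}\bar\xi_{k'}$$
have variance at most $N/4$.

If $\mathbb ES-\mathbb E\bar S\ge4\sqrt N$, take $\tau$ halfway between the means. Chebyshev's inequality gives $\Delta\ge7/8$.

Otherwise $|\mathbb ES_k-\mathbb E\bar S|\le5\sqrt N$, so $|S_k-\mathbb E\bar S|\le8\sqrt N$ except with probability at most $1/36$. For integer $\tau$, exchanging the summands one at a time gives
$$\mathbb P(S\ge\tau)-\mathbb P(\bar S\ge\tau)=\sum_{k\in J}\mathbb E\Big[\big(p_k(n_k)-\bar p_k(n_k)\big)\mathbf 1\{S_k=\tau-1\}\Big].$$
Sum over the at most $17\sqrt N$ integers $\tau$ with $|\tau-1-\mathbb E\bar S|\le8\sqrt N$. By (5.4),
$$17\sqrt N\,\Delta\ge c\Big(\frac1{16}-\frac1{36}\Big)\sum_{k\in J}\varepsilon_k.$$

In view of (5.3), in both cases $\Delta\ge c\min\{1,\sqrt N(1+m/N)^{-2/d}\}$. Since $N\asymp s^{-d}$, this proves (5.2). Together, (5.1) and (5.2) complete the proof of Theorem 2. $\square$

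5.3. *Isolated observations at an edge.* Assume Condition A. To complete Theorem 1 we must show that $\Delta\ge c\min\{1,e_{n,m}\}$. Put $\ell=1/\lceil n^{1/d}\rceil$. If $\alpha\le1$ or $h>\ell/4$, then $e_{n,m}\le C\sqrt n\,h^\alpha$, and (5.1) suffices. So assume $\alpha>1$ and $h\le\ell/4$.

Use the coordinates $(y,z)$ of one face. Divide the strip $y\le\ell$ into $\ell^{1-d}$ cubes of side $\ell$, with lower corners $(0,z_k)$. Define
$$u_k(y,z)=a\ell^{\alpha-1}\,(y-h/2)\,\omega_1(y/\ell)\,\omega_2\big((z-z_k)/\ell\big).$$
Here $\omega_1$ and $\omega_2$ are smooth, with values in $[0,1]$. The first equals one on $[0,1/4]$ and vanishes beyond $1/2$. The second equals one on $[1/3,2/3]^{d-1}$ and vanishes outside $[1/4,3/4]^{d-1}$; it is omitted when $d=1$.

No cell meets the supports of two different $u_k$. Moreover, $u_k$ has a nonnegative integral over every cell. Indeed, the integral is zero for cells touching the face, and $u_k\ge0$ on all the others.

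For binary vectors $\theta$, put
$$f_\theta=\frac{1+\sum_k\theta_ku_k}{Z_\theta},\qquad Z_\theta=1+\sum_k\theta_k\int u_k,$$
and take the prior proportional to $Z_\theta^n$. This cancels the normalizing constant in the likelihood, so the $\theta_k$ are independent under the posterior in both experiments. Given the counts, the odds in favor of $\theta_k=1$ are at least one. Given the sample, they equal $\prod_j(1+u_k(X_j))$.

Consider the following decision problem. The statistician may abstain, for a gain of $1/2$, or name an odd number of blocks. In the second case the gain is one if a majority of the named blocks have $\theta_k=0$, and zero otherwise. With the counts alone, the optimal expected gain is exactly $1/2$.

Call a block *good* if its half $y\le\ell/2$ contains exactly one observation, and that observation has $y\le h/4$ and lies where the factor $\omega_2$ equals one. For a good block, the posterior probability of $\theta_k=0$ given the sample is at least $1/2+\gamma$, where $\gamma=ch\ell^{\alpha-1}$. Under every $f_\theta$, a block is good with probability at least
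$$cnh\ell^{d-1}\big(1-\tfrac34\ell^d\big)^{n-1}\ge\tfrac14\,cnh\ell^{d-1}.$$
The number $G$ of good blocks is at most the number of observations with $y\le h/4$. Thus $\mathbb EG\ge cnh$ and $\mathbb EG^2\le C(nh+n^2h^2)$. By the Paley–Zygmund inequality,
$$\mathbb P\big(G\ge\max\{1,cnh\}\big)\ge c\min\{1,nh\}.$$

If $j$ is odd and $j$ independent events each have probability at least $1/2+\gamma$, then a majority of them occur with probability at least $1/2+c\min\{1,\gamma\sqrt j\}$. To check this, note that the majority probability for a Binomial$(j,t)$ variable has derivative
$$j\binom{j-1}{(j-1)/2}[t(1-t)]^{(j-1)/2},$$
which is at least $c\sqrt j$ when $|t-1/2|\le1/(4\sqrt j)$.

Given the sample, abstain if $G=0$. Otherwise name all the good blocks, dropping one if $G$ is even. The expected gain exceeds $1/2$ by at least
$$c\min\{1,nh\}\,\min\big\{1,\gamma\sqrt{\max\{1,nh\}}\big\}\ge c\min\{1,e_{n,m}\}.$$
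This completes the proof of Theorem 1. $\square$

**6. Choosing the number of cells.** Let $m=m_n$. By Theorem 2, there are partitions into at most $m$ cells with $\Delta\to0$ if and only if $m/n^{\gamma_0}\to\infty$, where
$$\gamma_0=\frac d{2\alpha}\quad(\alpha\le2),\qquad\gamma_0=\frac{d(d+4)}{8\alpha+4d}\quad(\alpha\ge2).$$
For $\alpha\le3/2$ we have $e_{n,m}\le\sqrt n\,h^{3/2}\le r_{n,m}$, so the regular grid has the optimal order in every dimension. For $\alpha>3/2$, the ratio $e_{n,m}/r_{n,m}$ is largest at $h=1/n$, which gives
$$e_{n,m}/r_{n,m}\le n^{\beta-3/2-(\beta-1)/d}. \tag{6.1}$$

6.1. *The interval.* When $d=1$, the right side of (6.1) is at most one. With equal intervals, therefore,
$$\Delta\asymp\begin{cases}\min\{1,\ \sqrt n\,m^{-\alpha}\},&\alpha\le2,\\[2pt] \min\{1,\ n^{5/(4\alpha+2)}m^{-2}\},&\alpha\ge2.\end{cases}$$
The bound (1.1) requires $m/n^{1/3}\to\infty$ however smooth the densities are. The true threshold is $n^{1/4}$ at $\alpha=2$ and $n^{5/28}$ at $\alpha=3$, and its exponent tends to zero as $\alpha$ grows.

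6.2. *The square.* The right side of (6.1) is also at most one when $d=2$. Up to truncation at one, the regular grid gives the order $\sqrt n\,m^{-\alpha/2}$ for $\alpha\le2$ and $n^{3/(2\alpha+2)}m^{-1}$ for $\alpha\ge2$.

Carter (2001, Section 5.2) sketched the first of these as an upper bound. The edge error of the fixed kernels used there has size $m^{-1/2}$ on a strip of area of order $m^{-1/2}$. Its $L^2$ norm is thus of order $m^{-3/4}$, and that calculation covers only $\alpha\le3/2$. Theorem 1 shows that the proposed rate is nevertheless correct, and sharp, up to $\alpha=2$.

6.3. *Higher dimensions.* When $d\ge3$, the edge term can dominate. For $\alpha=2$ and $h=1/n$, it exceeds $r_{n,m}$ by the factor $n^{1/2-1/d}$.

It can also change the number of cells required. Let $\alpha>3/2$. The quantities $e_{n,m}$ and $\sqrt n\,h^{3/2}n^{-(\alpha-1)/d}$ differ by at most $h$. By Theorem 1, the counts on the regular grid are therefore asymptotically equivalent to the sample if and only if
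$$m\big/n^{\max\{\gamma_0,\ (d+2-2\alpha)/3\}}\to\infty.$$
For $\alpha=2$ and $d\ge9$, the threshold is $n^{(d-2)/3}$ cells for the regular grid and only $n^{d/4}$ for the graded grid.
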